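# A Sublinear Algorithm for Finding a Nearest Pair of Points in Two Convex Polytopes of Fixed Dimension Given with Their Incidence Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that, in every fixed dimension $d\ge4$, an exact nearest pair of points of two convex polytopes can be found in expected time sublinear in their total number $N$ of vertices, without geometric preprocessing. The input consists of the vertex coordinates and random-access tables of face incidences (for simplicial polytopes, the ordinary incidence graph). Real arithmetic has unit cost. Up to logarithmic factors, the expected time is $N^{1-1/(d(d-3))}$, which is $N^{3/4}$ for $d=4$. With other parameters, the expected number of input entries read is $N^{1-1/(2d-4)}$. If incidences between faces two dimensions apart are also tabulated, the expected time can be made $\sqrt E$, again up to logarithmic factors, where $E$ is the number of edges.

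**Keywords**—Polytopes, Euclidean distance, Sublinear algorithms, Local search, Random sampling.

## 1. INTRODUCTION

When a convex body changes shape between two distance queries, a search structure built from its coordinates may become useless, although the incidences between its faces remain valid. Llanas, Fernández de Sevilla and Feliu [1] gave a nearest-pair iteration in arbitrary dimension and implemented it in $R^3$ by a local search on such incidences. Their measured times were sublinear in the number $N$ of vertices. We ask whether incidences are enough to guarantee sublinear time for all polytopes, in every fixed dimension.

The known bounds can be arranged by the dimension $d$ and by the preprocessing they allow.

- $d\le3$.
  - *With geometric preprocessing.* Distance and intersection queries take polylogarithmic time [2,3].
  - *Without it.* Chazelle, Liu and Magen [4] solve intersection detection, ray shooting and planar point location in optimal expected time $O(\sqrt N)$. This is the work closest to ours.
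- $d$ **arbitrary and fixed.**
  - *With geometric preprocessing.* Intersection can be detected in logarithmic time after $O(N^{\lfloor d/2\rfloor+\delta})$ preprocessing [3]. Approximate queries are studied in [5].
  - *Without it.* Linear programming methods take $O(N)$ time [6–8].
  - *Random data.* Sublinear bounds are known for related walks, for instance in Delaunay triangulations of random points of $R^3$ [9].

To our knowledge, no worst-case sublinear bound without geometric preprocessing was known for any $d\ge4$. The method of [4] relies on the linear number of edges of a three-dimensional polytope. From dimension four on, all pairs of vertices may be adjacent, and scanning the neighbors of one vertex already takes linear time.

In Section 2, we describe the input tables and reduce the nearest-pair problem to a small number of local tests at vertices. This "outer algorithm" (OA) combines an iteration like that of [10] with Megiddo's multidimensional search [6].

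In Section 3, we perform a local test without scanning the neighbors. The main new ingredient is a way of starting a simplex walk near its end. A single sample of vertices guides this choice at all levels of a recursion on the dimension.

In Section 4, we obtain the bounds stated in the abstract. The algorithms are always correct, and expectations refer only to their own random choices. The polytopes need not be in general position, and the bounds do not involve angles or coordinate sizes. We also give an application to Delaunay triangulations.

## 2. THE OUTER ALGORITHM

### 2.1. Data and Conventions

Let $P,Q\subset R^d$ be nonempty convex polytopes, of any dimensions, with $N\ge4$ vertices in total. Constants depend only on $d$, and $\tilde O$ hides a power of $\log N$ depending on $d$.

The faces of $P$ include $\emptyset$ and $P$. A face $\rho$ *covers* a face $\sigma$ if $\sigma\subset\rho$ and $\dim\rho=\dim\sigma+1$. Each polytope is given by the following data.

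- The coordinates of its vertices.
- For every pair of faces $\sigma\subset\tau$, a table $T(\sigma,\tau)$ listing, in arbitrary order, the names of the covers of $\sigma$ contained in $\tau$.

Thus $T(\emptyset,P)$ is the list of vertices. If $P$ is simplicial, its incidence graph, stored in arrays, supplies these data: $T(\sigma,P)$ is the list of covers of $\sigma$, and every other table can be recovered in constant time. In general, the tables are a random-access counterpart of the cell-tuple structure [11]. They depend only on the face lattice.

A *probe* reads the length of a table, one entry of a table, or the coordinates of a vertex. Probes, arithmetic operations, comparisons and random choices of an index have unit cost.

We use two standard facts.

**(S)** Fix a probability distribution on at most $N$ points of $R^d$. Then $\lceil C\epsilon^{-1}\log N\rceil$ independent draws meet every open half space of probability at least $\epsilon$, except with probability $O(N^{d-C})$. This is a union bound over the $O(N^d)$ subsets cut off by half spaces.

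**(L)** Consider a linear or convex quadratic program with $O(1)$ variables, $O(1)$ permanent linear constraints and $s$ further linear constraints. Suppose that the optimum exists and is unique for every subset of the latter, possibly after breaking ties lexicographically and by least norm. Then the optimum can be found in $O(s)$ expected time, together with a *basis*, that is, $O(1)$ constraints having the same optimum [7,8].

Samples will affect only the cost of our procedures. Whatever the samples are, each procedure stops after $N^{O(1)}$ steps, with an exponent independent of $C$. For large $C$, failures of sampling therefore add only $O(1)$ to the expected cost. We disregard them below.

### 2.2. Reduction to Local Tests

Fix a parameter $k$ with $1\le k\le N^{1/4}$. Using (S), draw a set $R_P$ of $\tilde O(N/k)$ vertices of $P$ such that

$$\text{an affine function nonnegative on }R_P\text{ is negative at no more than }k\text{ vertices of }P. \tag{1}$$

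Draw $R_Q$ in the same way. Property (1) holds for all functions at once, so it applies to functions computed from the sample.

A *local test* on $P$ receives a vertex $a$ and an affine function $f$ with $f(a)=0$ and $f\ge0$ on $R_P$. It returns a vertex at which $f<0$, or reports that there is none. Local tests on $Q$ are defined likewise.

For a pair $S=(S_P,S_Q)$ of nonempty sets of vertices, put

$$h_S(u)=\tfrac12|u|^2+\max_{a\in S_P}u\cdot a-\min_{b\in S_Q}u\cdot b .$$

Write $h$ for this function when all vertices are used. The function $h_S$ is strictly convex and increases with $S$. By the minimax theorem,

$$\min_{R^d}h_S=-\tfrac12\operatorname{dist}(\operatorname{conv}S_P,\operatorname{conv}S_Q)^2. \tag{2}$$

Let $u(\Lambda,S)$ be the minimizer of $h_S$ on an affine subspace $\Lambda$. Introducing two variables for the maximum and the minimum, we can compute it by (L) in $O(|S|)$ expected time. We say that $S$ *settles* $\Lambda$ if $\min_\Lambda h_S=\min_\Lambda h$.

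**LEMMA 1.** *Let $S$ settle a hyperplane $\Lambda'$ of $\Lambda$. Let $\Lambda^+$ be a closed half of $\Lambda$, bounded by $\Lambda'$, that contains $u(\Lambda,S)$. Then $u(\Lambda,S')\in\Lambda^+$ for every $S'\supset S$.*

PROOF. Let $u\in\Lambda\setminus\Lambda^+$. The segment from $u(\Lambda,S)$ to $u$ meets $\Lambda'$ at a point $u'\ne u$, and $h_S$ increases strictly along this segment. Hence

$$h_{S'}(u)\ge h_S(u)>h_S(u')\ge\min_{\Lambda'}h\ge\min_\Lambda h_{S'}.\qquad\blacksquare$$

The algorithm OA$(\Lambda)$ will return a pair settling $\Lambda$. It maintains a growing pair $S$ and a polyhedron $Z\subset\Lambda$. To *ask* a hyperplane $\Lambda'$ of $\Lambda$ means to call OA$(\Lambda')$, add its output to $S$, and intersect $Z$ with $\Lambda^+$. By Lemma 1, this preserves the property

$$u(\Lambda,S')\in Z\qquad\text{for all }S'\supset S. \tag{3}$$

**LEMMA 2.** *By asking $O(\log^2N)$ hyperplanes, with $\tilde O(N/k)$ additional time, we can find $a\in R_P$ and $b\in R_Q$ with the following property. For every $u$ in the resulting $Z$, the function $x\mapsto u\cdot x$ is maximized on $R_P$ at $a$ and minimized on $R_Q$ at $b$.*

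PROOF. Given $s$ hyperplanes of $\Lambda$, one can divide $\Lambda$ in $O(s)$ time into $O(1)$ possibly unbounded simplices, the interior of each meeting at most $s/2$ of the hyperplanes [12]. Ask all hyperplanes spanned by facets of these simplices. Then $Z$ lies in a closed cell of their arrangement, and hence in one simplex. After $O(\log s)$ repetitions, $Z$ lies on one closed side of each of the $s$ hyperplanes.

Pair the elements of $R_P$. For each pair $\{v,v'\}$, the function $u\cdot(v-v')$ is constant on $\Lambda$ or vanishes on a hyperplane. The preceding procedure decides all these comparisons weakly on $Z$. Discard a loser from each pair and repeat. One vertex remains after $O(\log N)$ rounds. Treat $R_Q$ similarly. If $\Lambda$ is a point, nothing needs to be asked. ∎

**Outer Algorithm OA$(\Lambda)$**

Step 1: Put one vertex of each polytope in $S$, and set $Z=\Lambda$.

Step 2: Find $a,b$ as in Lemma 2, and add them to $S$.

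Step 3: Compute $u=u(\Lambda,S)$. Let $a'$ maximize $u\cdot x$ on $S_P$, and let $b'$ minimize it on $S_Q$. Apply local tests to $u\cdot(a'-x)$ on $P$ and to $u\cdot(x-b')$ on $Q$.

Step 4: **If** a test returns a vertex, add it to $S$ and go to Step 3. **Otherwise** return $S$. (STOP)

**THEOREM 1.** *OA$(R^d)$ yields a nearest pair of $P$ and $Q$ with $\tilde O(k)$ local tests. Apart from these tests, it uses $\tilde O(N/k)$ probes and $\tilde O(N/k+k^2)$ expected time.*

PROOF. In Step 3 we have $u\in Z$, by (3). Since $a,b$ belong to $S$, the two functions are nonnegative on the respective samples, as a local test requires. At termination, $\min_\Lambda h_S=h_S(u)=h(u)$. Thus $S$ settles $\Lambda$, by induction on $\dim\Lambda$.

The polyhedron $Z$ has $O(\log^2N)$ inequalities. It is therefore the sum of the convex hull of $\tilde O(1)$ points and the cone of $\tilde O(1)$ directions. For each such generator $w$, the function $w\cdot(a-x)$ is nonnegative on $R_P$. A vertex $v$ of $P$ added in Step 4 is new and satisfies $u\cdot(a-v)<0$. Hence $w\cdot(a-v)<0$ for some generator. By (1), there are $\tilde O(k)$ such vertices. The same holds for $Q$.

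The recursion contains $O(\log^{2d}N)$ calls, so always $|S|=\tilde O(k)$, and the bounds follow. Finally, (L) extracts from $S$ a pair of constant size that settles $R^d$. By (2), a nearest pair of its two convex hulls is a nearest pair of $P$ and $Q$. It can be computed in constant time. ∎

## 3. A FAST METHOD FOR THE LOCAL TEST

We now consider one polytope $P$ and write $R=R_P$. For the elementary facts on polarity and face lattices used here, see [13].

### 3.1. Sections and the Separation Problem

If $\dim\tau=\dim\sigma+2$, the table $T(\sigma,\tau)$ has exactly two entries. Passing from one to the other is called a *switch*. Any chain of faces can be refined to a maximal chain by reading first entries of tables.

Suppose that $\sigma\subset\alpha\subset\beta$ and $\beta$ covers $\alpha$. In constant time we can find a cover of $\sigma$ contained in $\beta$ but not in $\alpha$. If $\alpha=\sigma$, take $\beta$. Otherwise, choose $\alpha'\supset\sigma$ covered by $\alpha$, let $\beta'$ be the other face between $\alpha'$ and $\beta$, and continue with $\alpha',\beta'$. This works because $\alpha\cap\beta'=\alpha'$. The procedure also applies with all inclusions reversed. Taking $\sigma=\emptyset$ along a maximal chain gives an affine basis of any face.

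For $\sigma\subsetneq\tau$, let $A(\sigma,\tau)$ be the space of affine functions on $\operatorname{aff}\tau$ that vanish on $\sigma$. Those which are nonnegative on $\tau$ form a pointed cone of dimension $j+1$, where

$$j=\dim\tau-\dim\sigma-1.$$

The face lattice of this cone is the interval $[\sigma,\tau]$ with its order reversed. Each $\rho\in T(\sigma,\tau)$ gives a facet inequality $f(v_\rho)\ge0$, where $v_\rho$ is any vertex of $\rho$ outside $\sigma$.

Applying the preceding procedure along a maximal chain of $[\sigma,\tau]$, we obtain $j+1$ facets with independent inequalities. Call them the *initial facets*, and let $\ell(f)$ be the sum of their left sides. In the hyperplane $\ell=1$, the initial facets bound a simplex $\Sigma$, and the cone cuts out a $j$-polytope

$$X=X(\sigma,\tau)\subset\Sigma .$$

We call $X$ a *section*. It has at most $N$ facets, since distinct covers of $\sigma$ share no vertex outside $\sigma$. Its vertices correspond to the facets of $\tau$ containing $\sigma$. Faces of $X$ are always handled through the names of the corresponding faces of $P$.

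The *separation problem* for $X$ and $f\in A(\sigma,\tau)$ is to return one of the following:

- a facet of $X$ whose inequality $f$ violates;
- a *certificate*, consisting of $O(1)$ vertices of $X$ of which $f$ is a nonnegative combination.

A local test is trivial if $P$ is a point. Otherwise, it is solved by the separation problem for $X(\{a\},P)$, which has dimension at most $d-1$.

We always dispose first of the cases in which $f=0$ or $f$ violates an initial facet. After rescaling, we may assume that $f\in\Sigma$. If $j\le1$, then $X=\Sigma$ and the problem takes constant time.

An *order* $\prec$ on a vector space will compare points first by a linear function and then lexicographically by their coordinates. It is invariant under translations, and its positive vectors form a convex cone. Every polytope $K$ has a unique highest point $\operatorname{top}K$, which is a vertex.

**LEMMA 3.** *Let $X$ be a section of dimension $j\ge2$. Each of the following tasks reduces, in constant time, to one separation problem of dimension $j-1$.*

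(a) *Given a facet $G$ of $X$ and $y\in\operatorname{aff}G$, solve the separation problem for $X$ and $y$.*

(b) *Given a vertex $g$ of $X$ and $x\in\operatorname{aff}X$ with $x\succ g$, find a facet violated by $x$ or a vertex $g'\succ g$.*

PROOF a. Let $G$ correspond to the cover $\rho$. Solve the problem for $X(\rho,\tau)$ and $y$. The vertices of this section are positive multiples of vertices of $X$, so a certificate carries over. Otherwise, we obtain a cover $\rho'$ of $\rho$ with $y<0$ on $\rho'\setminus\rho$. The other face between $\sigma$ and $\rho'$ gives a facet of $X$ violated by $y$.

PROOF b. Let $g$ correspond to the facet $\tau'$ of $\tau$. Solve the problem for $X(\sigma,\tau')$ and the restriction of $x$ to $\operatorname{aff}\tau'$. A violated facet is a cover of $\sigma$, and so is also a violated facet of $X$.

Suppose that we obtain a certificate. Its vertices correspond to facets of $\tau'$. By a switch, each gives a vertex $g_i$ of $X$ whose restriction is a positive multiple of that certificate vertex. The kernel of the restriction map is spanned by $g$. Hence $x=\mu g+\sum\mu_ig_i$ with all $\mu_i\ge0$. Applying $\ell$, we get

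$$x-g=\sum\mu_i(g_i-g).$$

Since $x\succ g$, some $g_i$ is higher than $g$. ∎

### 3.2. Sections with Few Adjacent Facets

The *degree* of a facet is the number of facets adjacent to it. An *$M$-sampler* for a section runs in $\tilde O(1)$ time and returns each facet $G$ with probability at least $\deg(G)/M$. The next lemma adapts the edge sampling argument of [4].

**LEMMA 4.** *If all sections of dimensions $2,\dots,j$ have $M$-samplers, then every separation problem of dimension at most $j$ can be solved in $\tilde O(\sqrt M)$ expected time.*

PROOF. Draw $\tilde O(\sqrt M)$ facets and add the initial ones. Let $X'\supset X$ be the polytope they bound. By (S), applied to the points $v_\rho$, the facets violated by any point of $X'$ have total degree at most $\sqrt M$.

If $f\notin X'$, we have a violated facet. Otherwise, take a vertex $o$ of $X$. We may suppose that $f\ne o$. The ray from $o$ through $f$ leaves $X'$ at a point $x$ on the hyperplane of a known facet. Apply Lemma 3(a) to $x$. If it gives a certificate, adding $o$ gives one for $f$.

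Otherwise, we know one facet violated by $x$. The facets violated by $x$ form a connected subgraph of the adjacency graph, because they are the vertices of a polar polytope lying in an open half space. A graph search lists them in $\tilde O(\sqrt M)$ time. If $f$ violates one of them, return it. If not, let $x'$ be the last point of $[o,x]$ in $X$. Then $f\in[o,x']$, and $x'$ lies on one of the listed facets. A second application of Lemma 3(a) gives a certificate for $x'$, to which we add $o$.

There are at most two recursive calls, and the bound follows by induction. ∎

The following sampler is a simplified form of that of Eden, Ron and Rosenbaum [14].

**LEMMA 5.** *Sections of dimension two or three have $O(N\log^2N)$-samplers. Consequently, their separation problems take $\tilde O(\sqrt N)$ expected time.*

PROOF. The adjacency graph of the facets is planar. Put $t=\lceil\log_2N\rceil$. Start a simple random walk at a uniformly chosen node, and stop it at a uniformly chosen time in $\{0,\dots,t-1\}$.

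Let $U_0$ contain all nodes, and let $U_{i+1}$ contain the nodes of $U_i$ with more than $12$ neighbors in $U_i$. Planarity gives $|U_{i+1}|<|U_i|/2$ when $U_i\neq\emptyset$, so $U_t=\emptyset$. Let $p_i(G)$ be the expected number of visits to $G$ at times $0,\dots,i$ by the unstopped walk. We claim that

$$p_i(G)\ge(1-1/t)^i\,\frac{\deg G}{12tN}\qquad\text{for }G\notin U_{i+1}.$$

If $\deg G\le12t$, the contribution of time zero suffices. Otherwise $i\ge1$, and at least $\deg G-12\ge(1-1/t)\deg G$ neighbors $G'$ lie outside $U_i$. The claim follows by induction from $p_i(G)\ge\sum_{G'}p_{i-1}(G')/\deg G'$.

Taking $i=t-1$, we see that $G$ is returned with probability at least $\deg(G)/(36t^2N)$. ∎

### 3.3. The Climbing Algorithm

We need a walk whose cost depends only on the facets that reach the height of its starting point. We use a version of Kalai's random facet method [15], arranged to allow nonsimple vertices.

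Call a polytope $K$ *accessible* if its face lattice is identified with a reversed interval of the face lattice of $P$, and each vertex can be computed from its name in constant time. The operations of Section 3.1 then give the affine hull of any face and the inequality of any facet in constant time.

Sections are accessible, and so are facets of accessible polytopes. So is the vertex figure

$$K/w=\{y\in\operatorname{cone}(K-w):\lambda(y)=1\},$$

where $\lambda(y)$ is the sum of the slacks at $w+y$ of $\dim K$ independent facets through $w$. Its vertices are the points $(w'-w)/\lambda(w'-w)$, for the neighbors $w'$ of $w$. All these polytopes lie in the same vector space, on which we fix an order.

The following algorithm starts at a vertex $v$ and returns $\operatorname{top}K$. It also returns a nonempty set $D$ of facets of $K$. Each of these carries a *mark*, which is one of its vertices and is at least as high as $v$.

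**Climbing Algorithm CA$(K,v)$**

Step 1: **If** $K$ is a segment, return its higher end and the single facet $\{v\}$, marked $v$. (STOP) **Otherwise** set $w=v$.

Step 2: Run CA on $K/w$ from any vertex. The facets it returns give a set $D_0$ of facets of $K$ through $w$. Mark them $w$. **If** $\operatorname{top}(K/w)\succ0$, let $w^+$ be the other end of the corresponding edge. **Otherwise** set $w^+=w$.

Step 3: **For** $i=0,1,\dots$:

- Choose $G\in D_i$ uniformly, and run CA on $G$ from its mark.
- Replace $w^+$ by $\operatorname{top}G$ if this is higher.
- Each facet of $G$ returned lies in exactly one other facet of $K$. Let $D_{i+1}$ consist of these other facets, with the inherited marks.
- Leave the loop if $|D_{i+1}|\le2|D_i|$.

Step 4: **If** $w^+\ne w$, set $w=w^+$ and go to Step 2. **Otherwise** return $w$ and the union $D$ of all the sets $D_i$ formed, keeping one mark for each facet. (STOP)

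**LEMMA 6.** *If at most $s$ facets $G$ of $K$ satisfy $\operatorname{top}G\succeq v$, then CA finds $\operatorname{top}K$ in $\tilde O(s)$ expected time.*

PROOF. Every vertex other than the top has a rising edge, so the algorithm is correct. The marks show that $|D|\le s$. We prove by induction on the dimension that the expected time is $\tilde O(\mathbb E|D|)$.

Call one execution of Steps 2–4 a round. Each recursive call produces one set $D_i$, of the same size as the set it returns. Apply the induction hypothesis conditionally on the history before each call. It then suffices to bound the expected sum of $|D_i|$ over all rounds.

Suppose that, in a round, choices are made from $D_0,\dots,D_r$. The sizes of these sets more than double at each step, and

$$\sum_{i\le r+1}|D_i|\le3\sum_{i\le r}|D_i|.$$

Call the choice of $G\in D_i$ *lucky* if at least half the members $G'$ of $D_i$ satisfy $\operatorname{top}G'\preceq\operatorname{top}G$. Given the history, this has probability at least $1/2$. Thus the expected sum of $|D_i|$ over all choices is at most twice the expected sum over lucky choices.

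Within a round, the sum over lucky choices is at most twice its last term. All marks made in the round are at least as high as $w$. The sum is therefore at most four times the number of $G'\in D$ with

$$w\preceq\operatorname{top}G'\preceq w^+,$$

where $w^+$ has its final value for that round. A facet satisfies this condition in at most two rounds. Altogether, the expected sum of all $|D_i|$ is at most $48\,\mathbb E|D|$. ∎

### 3.4. Optimization over the Sample

For the rest of Section 3, assume that $d\ge4$. Call $f\in A(\sigma,\tau)$ *admissible* if $f\ge0$ on $R\cap\tau$. The functions in local tests are admissible, and both reductions of Lemma 3 preserve admissibility.

Since $\tau$ is a face, every $f$ has an affine extension to $R^d$ that is positive at all vertices outside $\tau$. Hence $f$ is admissible exactly when it has an extension nonnegative on $R$. By (1),

$$\text{an admissible function violates at most }k\text{ facets of its section.} \tag{4}$$

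This holds for all sections simultaneously. For a section $X$, define its outer approximation

$$Y=\{f\in\Sigma: f\text{ is admissible}\}\supset X .$$

We use the following result of Matoušek [16]. A set of $r$ points of $R^d$, $d\ge4$, can be processed in $O(r\log r)$ time so that the $t$ points in any query half space can be listed in time $O(r^{1-1/\lfloor d/2\rfloor}\log^{O(1)}r+t)$. We build this structure once for $R$, as part of the distance computation. This takes $\tilde O(N/k)$ time. Its combination with Clarkson's method in the next lemma follows [17].

**LEMMA 7.** *The following tasks take $O(1)$ probes and $\tilde O(N^{1-2/d})$ expected time.*

(a) *Given an order and an affine subspace $\Lambda$ meeting $Y$, find $\operatorname{top}(Y\cap\Lambda)$ and $O(1)$ inequalities of $Y$ that determine it.*

(b) *Given $f\in Y$, write it as a convex combination of at most $j+1$ vertices of $Y$, and give for each an order in which it is the top of $Y$.*

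PROOF a. Use as variables the coefficients of an affine function on $R^d$. Require permanently that its restriction belong to $\Sigma\cap\Lambda$, and impose nonnegativity on $R$. Maximize the restriction in the given order, and break ties by least norm. This is a program of type (L).

Start with $\tilde O(\sqrt{|R|})$ random constraints from $R$. Solve the program for the current constraints, list all violated constraints with the reporting structure, add them, and repeat. By (S), each round adds at most $\sqrt{|R|}$ constraints. Each round except the last adds a member of a fixed optimal basis, since a current optimum satisfying that basis is the true optimum. There are thus $O(1)$ rounds, and the time bound follows.

For the inequalities, take those of $\Sigma$ and the members of the final basis that lie in $\operatorname{aff}\tau$. The other members place no condition on the restriction.

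PROOF b. Start with $\Lambda=\operatorname{aff}Y$. Find the lexicographically highest point $x$ of the face $Y\cap\Lambda$. If $f=x$, stop. Otherwise, use (a) to find the point $f'$ where the ray from $x$ through $f$ leaves $Y$, and an inequality tight at $f'$ but not at $x$. Add the corresponding equation to $\Lambda$, and continue with $f'$. The dimension of $\Lambda$ falls each time.

Each $x$ obtained is the top of $Y$ for the order that first minimizes the sum of the slacks of the equations of $\Lambda$ at that moment, and then compares lexicographically. ∎

### 3.5. Choice of the Starting Point and the Separation Algorithm

Let $X$ have dimension $j\ge4$, and fix a second parameter $m$ with $1\le m\le N$. We first treat a vertex $x$ of $Y$, given with an order for which $x=\operatorname{top}Y$.

In view of Lemma 6, we want a vertex of $X$ higher than about $m$ random facets. Computing the top of every sampled facet would cost $m$ recursive calls. Instead, we overestimate these tops by means of $Y$, and repair only the largest estimate. By (4), the repair takes $O(k)$ calls, whatever the value of $m$.

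**Vertex Algorithm VA$(X,x)$**

Step 1: Draw $\lceil Cm\log N\rceil$ facets of $X$ uniformly. For each of them, compute $\operatorname{top}(Y\cap\operatorname{aff}G)$. Let $z$ be the highest of these points, let $G$ be its facet, and set $y=z$.

Step 2: Apply Lemma 3(a) to $G$ and $y$.

- **If** it gives a certificate, let $g$ be the highest vertex in it, and go to Step 3.
- **If** it gives a facet $G'$ that $x$ also violates, return $G'$. (STOP)
- **If** it gives a facet $G'$ that $x$ does not violate, replace $y$ by the point $[y,x]\cap\operatorname{aff}G'$, set $G=G'$, and repeat Step 2.

Step 3: **If** $g=x$, return the certificate $\{g\}$. (STOP) **Otherwise** apply Lemma 3(b) to $g$ and $x$. **If** it gives a violated facet, return it. (STOP) **Otherwise** let $g'\succ g$ be the vertex obtained.

Step 4: Compute $g^*=\operatorname{top}X$ by CA$(X,g')$. **If** $g^*=x$, return $\{g^*\}$. **Otherwise** return the facet obtained by applying Lemma 3(b) to $g^*$ and $x$. (STOP)

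**LEMMA 8.** *VA solves the separation problem for $x$ with at most $k+3$ recursive calls, all of dimension $j-1$ and with admissible functions. Apart from these calls, it uses $\tilde O(k+m+N/m)$ expected probes and $\tilde O(k+mN^{1-2/d}+N/m)$ expected time.*

PROOF. The point $y$ advances along $[z,x]\subset Y$. It is therefore admissible, and $y\succeq z$. A facet that causes an advance is violated by $y$ and not by $x$, so it is violated by $z$. It is satisfied at all later positions of $y$. By (4), there are at most $k$ advances. This gives at most $k+1$ calls in Step 2, and there are at most two more afterwards.

A certificate expresses $y$ as a convex combination of vertices of $X$. Hence $g\succeq y\succeq z$. Since $X\subset Y$, every vertex of $X$ other than $x$ is lower than $x$. Thus Lemma 3(b) applies in Steps 3 and 4. In Step 4 it cannot find a higher vertex, so it returns a violated facet.

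It remains to bound the climb. List the facets of $X$ by decreasing top, breaking ties in a fixed way. This list is determined before Step 1. Except with probability $N^{-C}$, the sample contains a facet $G_0$ whose position in the list is at most $\lceil N/m\rceil$. We have

$$g'\succ z\succeq\operatorname{top}(Y\cap\operatorname{aff}G_0)\succeq\operatorname{top}G_0 .$$

Every facet with top at least as high as $g'$ therefore precedes $G_0$. By Lemma 6, the climb takes $\tilde O(N/m)$ expected time. Lemma 7(a) bounds the cost of Step 1. ∎

We can now treat any admissible $f$. After the preliminary step of Section 3.1, we have $f\in Y$.

**Separation Algorithm SEP$(X,f)$**

Step 1: **If** $j\le3$, use Lemmas 4 and 5. (STOP)

Step 2: By Lemma 7(b), find vertices $x_i$ of $Y$ whose convex hull $\Delta$ contains $f$. Run VA on each of them. Let $H$ be the set of violated facets returned.

Step 3: **If** $f$ violates a member of $H$, return it. (STOP) **Otherwise** let $\Delta_H$ be the part of $\Delta$ satisfying the inequalities of $H$. Write $f$ as a convex combination of at most $j+1$ vertices $y_i$ of $\Delta_H$.

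Step 4: Apply Lemma 3(a) to each $y_i$ that lies on the hyperplane of a member of $H$. **If** a violated facet is found, add it to $H$ and go to Step 3. **Otherwise** return the union of the certificates of all the $y_i$. (STOP)

**THEOREM 2.** *Let $d\ge4$, $1\le k\le N^{1/4}$ and $3\le j\le d$. SEP solves every separation problem of dimension at most $j$ with an admissible function.*

(a) *For $m=\sqrt N$, it uses $\tilde O(k^{j-3}\sqrt N)$ expected probes.*

(b) *For $m=N^{1/d}$, it uses $\tilde O(k^{j-3}\sqrt N+k^{j-4}N^{1-1/d})$ expected time.*

PROOF. A vertex of $\Delta_H$ at which no inequality of $H$ is tight is one of the $x_i$. Since it satisfies all inequalities of $H$, VA gave it a certificate. Thus all the certificates required in Step 4 are available, and their union is a certificate for $f$.

Each facet added in Step 4 is new, because it is violated at a point of $\Delta_H$. Every member of $H$ is violated somewhere in $\Delta$, and hence at some $x_i$. By (4), $|H|\le(j+1)k$. Together with Lemma 8, this shows that there are $O(k)$ calls of dimension $j-1$. Their functions are admissible because $\Delta\subset Y$.

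Each execution of Step 3 takes $O(k)$ expected time, by (L) and the procedure of Lemma 7(b). Let $p_j$ and $t_j$ be the worst expected numbers of probes and steps. For $j\ge4$,

$$p_j\le O(k)\,p_{j-1}+\tilde O(k+m+N/m),$$

$$t_j\le O(k)\,t_{j-1}+\tilde O(k^2+mN^{1-2/d}+N/m).$$

By Lemma 5, $p_3$ and $t_3$ are $\tilde O(\sqrt N)$. The additive term is $\tilde O(\sqrt N)$ in case (a) and $\tilde O(N^{1-1/d})$ in case (b). Both bounds follow. ∎

## 4. COMPLEXITY IN FOUR OR MORE DIMENSIONS

### 4.1. Arbitrary Polytopes

**THEOREM 3.** *Fix $d\ge4$. Let $P,Q\subset R^d$ be convex polytopes with $N$ vertices in total, given as in Section 2.1. A randomized algorithm that is always correct finds an exact nearest pair, which is a common point if the polytopes meet. According to the choice of its parameters, it uses*

(a) *$\tilde O\big(N^{1-1/(2d-4)}\big)$ expected probes and polynomial time, or*

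(b) *$\tilde O\big(N^{1-1/(d(d-3))}\big)$ expected time.*

PROOF. Run OA, and perform its local tests by SEP with $j=d-1$.

For $m=\sqrt N$, Theorems 1 and 2 bound the expected number of probes by

$$\tilde O\big(N/k+k^{d-3}\sqrt N\big).$$

The choice $k=N^{1/(2d-4)}$ gives (a).

For $m=N^{1/d}$, the expected time, including the construction of the two reporting structures, is

$$\tilde O\big(N/k+k^2+k^{d-3}\sqrt N+k^{d-4}N^{1-1/d}\big).$$

Take $k=N^{1/(d(d-3))}$. The first and last terms are equal. The other two are at most $N^{3/4}\le N/k$. This gives (b). ∎

Taking $Q$ to be a point gives the same bounds for projection onto a polytope.

Table 1. Exponents of $N$.

| $d$ | Largest possible number of facets | Probes, Theorem 3(a) | Time, Theorem 3(b) |
|---|---|---|---|
| 4 | 2 | 3/4 | 3/4 |
| 5 | 2 | 5/6 | 9/10 |
| 6 | 3 | 7/8 | 17/18 |
| 7 | 3 | 9/10 | 27/28 |

**COROLLARY 1.** *Let $N$ sites in general position in $R^{d-1}$, $d\ge4$, be given with the incidence graph of their Delaunay triangulation. Suppose that the graph is stored in arrays and includes the usual vertex at infinity. Then a site nearest to any query point can be found within either bound of Theorem 3. In $R^3$, the expected time is $\tilde O(N^{3/4})$.*

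PROOF. Map each site $s$ to $(s,|s|^2)/(1+|s|^2)$ and the vertex at infinity to $(0,1)$. This stereographic projection identifies the triangulation with the boundary of a simplicial polytope in $R^d$. For a query $q$ and a site $a$, the quantity

$$\frac{|s-q|^2-|a-q|^2}{1+|s|^2}$$

is an affine function of the image of $s$. This function vanishes at the image of $a$ and equals one at $(0,1)$.

Start with the sampled site $a$ nearest to $q$. Each local test either finds a closer site, from which we continue, or proves that the current site is nearest. By (1), at most $k+1$ tests are made. The calculation in Theorem 3 applies. ∎

### 4.2. Polytopes with Few Edges

**THEOREM 4.** *Fix $d$, and let $P,Q\subset R^d$ have $E$ edges in total. Suppose that, besides the data of Section 2.1, there is for each pair $\sigma\subset\tau$ a table of the faces of dimension $\dim\sigma+2$ in $[\sigma,\tau]$. Then an exact nearest pair can be found in $\tilde O(\sqrt E)$ expected time.*

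PROOF. We first show that at most $E$ faces $\rho\supset\sigma$ have dimension $\dim\sigma+2$. This is clear for $\sigma=\emptyset$. Otherwise, project $\rho$ along $\operatorname{aff}\sigma$. The image is a polygon, and $\sigma$ maps to one of its vertices. Choose a side not containing this vertex. Its preimage is a face of $\rho$ and contains an edge with nonconstant image. This edge and $\sigma$ span $\operatorname{aff}\rho$, so the edge determines $\rho$.

Consequently, choosing a random entry of the additional table, and then one of the two covers of $\sigma$ in it, is a $2E$-sampler. By Lemma 4, every separation problem takes $\tilde O(\sqrt E)$ expected time.

We finish with Clarkson's iteration [7]. Let $S$ contain one vertex of each polytope and the ends of $\tilde O(\sqrt E)$ random edges of each polytope that has edges. Compute $u=u(R^d,S)$, and solve the two separation problems of Step 3 of OA. When a vertex with a negative value is found, list all such vertices of that polytope by graph search and add them to $S$. They form a connected subgraph, and by (S) their total degree is at most $\sqrt E$. Repeat until no vertex is added.

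Let $S^*$ be a fixed pair of constant size settling $R^d$. If a round adds no member of $S^*$, then

$$h_{S^*}(u)\le h_S(u)\le\min h=\min h_{S^*}.$$

The functions $h$ and $h_{S^*}$ have the same minimizer, so this minimizer is $u$, and $h_S(u)=h(u)$. That round is the last. Hence there are $O(1)$ rounds, and we conclude as in Theorem 1. ∎

## 5. CONCLUDING REMARKS

The algorithms keep no geometric information from one query to the next. Their bounds therefore hold under any deformation that preserves convexity and the face lattices. The tables are part of the input, and we neither construct nor verify them.

The $\Omega(\sqrt N)$ lower bound argument of [4] uses polygons stored as linked lists in arbitrary array order. Polygons are permitted inputs here, and their tables amount to such lists. Thus Theorem 4 is optimal as a function of $E$, up to logarithmic factors. When $E=O(N)$, it gives in every fixed dimension the square-root behavior measured in [1] for projections in $R^3$.

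For arbitrary polytopes with $d\ge4$, we have no lower bound above $\sqrt N$, and we do not claim that the exponents of Theorem 3 are optimal. In particular, it remains open whether the best exponent must tend to one as $d$ grows. The constants and logarithmic factors grow quickly with $d$, and the algorithms have not been tested numerically.
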